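# Time-invariant control and non-equilibrium thermodynamics: the cost of doing without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering an overdamped system between two Gibbs states in time $t_f$ takes work at least $\Delta\mathbb F+W_2^2/t_f$, where $W_2$ is the Wasserstein distance. We determine how much more is needed when the potential may change only at the beginning and at the end. The two states are assumed to have Gaussian-type tails and a bi-Lipschitz, non-degenerate optimal transport map, as any two Gaussians with different covariances do. The state reached must be within one diffusion length of the target in $W_2$, up to a logarithmic factor, and the excess work is measured against the Wasserstein bound for that state. In dimension $n\ge3$, the least excess is $(\frac12+o(1))k_BT\log(1/t_f)$ as $t_f\to0$. If the state reached must also be within a fixed total variation distance $\eta\in(0,1)$ of the target, the least excess is of order $t_f^{-1/2}$. Both lower bounds hold in every dimension, and the second covers exact steering. The constant $\frac12$ also governs the problem without terminal constraint, at low temperature and for a uniformly convex final potential with bounded Hessian.

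## I. Introduction

Optimal protocols in stochastic thermodynamics presuppose a controller that follows a schedule. A relaxing system has no schedule. Whatever timing its motion requires must come from its own state, and keeping time in a heat bath dissipates energy. Our goal is to quantify this cost.

Specifically, we consider
$$dx(t)=-\nabla\mathbf H(x(t))\,dt+\sqrt{2k_BT}\,dw(t),\qquad 0\le t\le t_f, \tag{1}$$
with $x\in\mathbb R^n$ and $w$ a standard Wiener process. The system starts in the Gibbs state $\rho_0$ of a Hamiltonian $\mathbf H_0$. At time $0$ the Hamiltonian is switched to $\mathbf H$. At time $t_f$ it is switched to $\mathbf H_f$, whose Gibbs state $\rho_f$ is the target. The only design variable is the time-invariant function $\mathbf H$.

For every protocol that ends in the state $\rho(t_f)$, the average work obeys
$$\mathbb W\ \ge\ \Delta\mathbb F+\frac1{t_f}W_2(\rho_0,\rho(t_f))^2. \tag{2}$$
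A time-varying potential attains equality with $\rho(t_f)=\rho_f$. This is due to Aurell et al. [1], [2], following Schmiedl and Seifert [3]. Chen, Georgiou and Tannenbaum [4] gave a multivariable control formulation. They also derived the bound for a time-invariant Hamiltonian from the Jordan–Kinderlehrer–Otto scheme, and raised the question of constrained Hamiltonians. Their proof of attainment uses time variation.

We show that time invariance strengthens (2) by a term that diverges as $t_f\to0$. For $n\ge3$ we show that the strengthened bound is sharp. The assumptions and the terminal tolerances are given in Sections II and III.

Informally, the mechanism is as follows. Optimal transport asks particles to arrive at a point with one velocity and to depart from it with another. A fixed potential can provide both only in different places. The arrival region cannot be left abruptly, because the system keeps time only to a relative accuracy of order $\sqrt{t_f}$. Either the arriving particles are crowded into a fraction $\sqrt{t_f}$ of space, which costs $\frac12k_BT\log(1/t_f)$, or many particles move in the wrong direction for a fraction $\sqrt{t_f}$ of the time, which costs order $t_f^{-1/2}$.

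Several earlier works are related. Refinements of (2) for general protocols appear in [5]. For fixed potentials, [6] bounds the dissipation by a relative entropy, and [7] bounds the instantaneous relaxation speed. Neither adds a term to (2). Jump–hold–jump protocols were shown in [8] to be optimal for rapid driving without a terminal constraint, and [9] optimizes finitely many quenches with complete equilibration after each. Noiseless steering by autonomous vector fields is studied in [10], where the goal is controllability. The dissipation of a physical controller is bounded, in a different model, in [11]. Our lower bounds use the transient thermodynamic uncertainty relation [12], [13]. Our constructions use the entropic potential of a narrow channel [14].

The paper is organized as follows. Section II collects preliminaries, and Section III states the problem and the main theorems. Section IV proves the lower bounds. Section V develops a class of potentials, which Section VI uses to attain them. Section VII removes the terminal constraint, and Section VIII gives examples.

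## II. Preliminaries

### A. Stochastic thermodynamics

We allow any smooth $\mathbf H$ whose derivatives of order two and higher are bounded. The bounds may depend on $t_f$. Rescale time to $[0,1]$ and put
$$\varepsilon=k_BT\,t_f,\qquad \delta=\sqrt\varepsilon,\qquad \lambda=\log(1/\varepsilon),\qquad V=t_f\mathbf H .$$
Then (1) becomes $dX_t=-\nabla V(X_t)dt+\sqrt{2\varepsilon}\,dw_t$. Its generator is $L=-\nabla V\cdot\nabla+\varepsilon\Delta$, with semigroup $P_t$.

The density $\rho_t$ of $X_t$ solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$, where $v_t=-\nabla V-\varepsilon\nabla\log\rho_t$. Thus $\rho_1$ is the state reached and $\rho_f$ is the target.

Write $h(\rho)=-\int\rho\log\rho$, and let $D$ denote relative entropy. The energy identity [15, Ch. 11] reads
$$A:=\int_0^1\!\!\int|v_t|^2\rho_t\,dx\,dt=\mathbb E\{V(X_0)-V(X_1)\}+\varepsilon\big(h(\rho_1)-h(\rho_0)\big). \tag{3}$$
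Work is done only at the two switches. With $\mathbb F(\rho;\mathbf H)=\int\mathbf H\rho-k_BTh(\rho)$, it equals
$$\mathbb W=\mathbb F(\rho_1;\mathbf H_f)-\mathbb F(\rho_0;\mathbf H_0)+A/t_f. \tag{4}$$
For Gibbs states this is $\Delta\mathbb F+k_BT\,D(\rho_1\|\rho_f)+A/t_f$.

### B. Optimal mass transport

Let $\Phi=\nabla\psi$, with $\psi$ convex, be the optimal map from $\rho_0$ to $\rho_f$ [16]. Put $u(x)=\Phi(x)-x$. We assume the following.

- **(A1)** $\rho_0$ is smooth, $\rho_f$ is continuous, and $|x|^2/C-C\le-\log\rho_i(x)\le C(1+|x|^2)$ for $i\in\{0,f\}$.
- **(A2)** $\Phi$ and $\Phi^{-1}$ are Lipschitz.
- **(A3)** $u(\Phi(x))\ne u(x)$ for almost every $x$.

In particular, $u\neq0$ almost everywhere. For Gaussians, $\Phi$ is affine with a symmetric positive definite linear part $\Pi$, and $u(\Phi(x))-u(x)=(\Pi-I)u(x)$. So the assumptions hold whenever the covariances differ.

Throughout, $\varepsilon$ is small, and constants $C$ are independent of $\varepsilon$ and $V$.

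The velocity of the displacement interpolation is defined by $u_t(x+tu(x))=u(x)$. By (A2) it is Lipschitz, uniformly in $t$. We have $u_t=\nabla\phi_t$, where $\partial_t\phi_t+\frac12|\nabla\phi_t|^2=0$, with $\phi_0=\psi-\frac12|x|^2$ and $\phi_1=\frac12|x|^2-\psi^*$. Moreover,
$$|x-y|^2-2\phi_1(y)+2\phi_0(x)=2\big(\psi(x)+\psi^*(y)-x\cdot y\big)\asymp|y-\Phi(x)|^2, \tag{5}$$
where $\asymp$ means equality up to constant factors. Minimizing over couplings gives
$$\Gamma(\rho):=W_2(\rho_0,\rho)^2-2\!\int\!\phi_1\rho+2\!\int\!\phi_0\rho_0\ \asymp\ W_2(\rho,\rho_f)^2. \tag{6}$$
Differentiating $\int\phi_t\rho_t$ in time gives
$$G:=\int_0^1\!\!\int|v_t-u_t|^2\rho_t\,dx\,dt=A-W_2(\rho_0,\rho_1)^2+\Gamma(\rho_1). \tag{7}$$

## III. Regulation via a time-invariant potential

Define the excess work as the gap in (2):
$$\mathbb W_{\rm ex}=k_BT\,\mathcal E,\qquad \mathcal E=\frac{A-W_2(\rho_0,\rho_1)^2}{\varepsilon}+D(\rho_1\|\rho_f).$$
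Both terms of $\mathcal E$ are nonnegative.

**Problem 1.** Minimize $\mathbb W_{\rm ex}$ over time-invariant $\mathbf H$, subject to
$$W_2(\rho_1,\rho_f)\le\sqrt\varepsilon\,\log(1/\varepsilon). \tag{8}$$

With time-varying potentials, the minimum is zero.

**Theorem 2.** *Assume (A1)–(A3), fix $T$, and let $t_f\to0$.*

*(i) For every $n$, the infimum in Problem 1 is at least $(\frac12-o(1))k_BT\log(1/t_f)$.*

*(ii) For $n\ge3$, it equals $(\frac12+o(1))k_BT\log(1/t_f)$.*

The potentials in (ii) reach the target on a coarse scale only. Reaching it in total variation, $\|\mu-\mu'\|_{TV}=\sup_B|\mu(B)-\mu'(B)|$, is far more expensive.

**Theorem 3.** *Assume (A1)–(A3), fix $\eta\in(0,1)$, and add the constraint $\|\rho_1-\rho_f\|_{TV}\le\eta$ to Problem 1. There is a constant $C_\eta$ such that the following holds for small $\varepsilon$.*

*(i) For every $n$, the infimum is at least $C_\eta^{-1}\sqrt{k_BT/t_f}$.*

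*(ii) For $n\ge3$, it is at most $C_\eta\sqrt{k_BT/t_f}$.*

In particular, for small $t_f$, every time-invariant Hamiltonian that steers $\rho_0$ exactly to $\rho_f$ satisfies
$$\mathbb W\ \ge\ \Delta\mathbb F+\frac1{t_f}W_2(\rho_0,\rho_f)^2+\frac1C\sqrt{\frac{k_BT}{t_f}} .$$

## IV. A stronger second law

The first lemma is a form of the uncertainty relation [12], [13]. It limits how fast an autonomous system can change near the final time.

**Lemma 4.** *For $0<s\le\frac12$, we have $\|\rho_{1-s}-\rho_1\|_{TV}\le s\sqrt{A/(2\varepsilon)}$.*

*Proof.* Take $g\in C_c^\infty$ with $0\le g\le1$, and $\tau\in[\frac12,1]$. Put $f_t=P_{\tau-t}g$. Since $L$ commutes with its semigroup, for every $t\in(0,\tau)$,
$$\frac{d}{d\tau}\mathbb E\,g(X_\tau)=\int(Lf_t)\rho_t=\int\nabla f_t\cdot v_t\,\rho_t .$$
Itô's formula gives
$$2\varepsilon\int_0^\tau\!\!\int|\nabla f_t|^2\rho_t\le\operatorname{Var}g(X_\tau)\le\tfrac14 .$$
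Average the first identity over $t$ and apply Cauchy–Schwarz. The derivative is at most $\tau^{-1}\sqrt{A/(8\varepsilon)}$ in absolute value. Now integrate over $\tau\in[1-s,1]$. ∎

**Lemma 5.** *For $0\le t<t+s\le1$,*
$$\mathbb E\Big|\frac{X_{t+s}-X_t}{s}-u_t(X_t)\Big|^2\le C\,\frac{G+\varepsilon}{s}.$$

*Proof.* The drift is Lipschitz, and the density is smooth at positive times. By [17], the reversed process is therefore a diffusion with drift $\nabla V+2\varepsilon\nabla\log\rho_t$, driven by a Wiener process $\bar w$. Averaging the forward and backward equations gives
$$X_{t'}-X_t=\int_t^{t'}v_\tau(X_\tau)\,d\tau+\sqrt{\varepsilon/2}\,\big(w_{t'}-w_t+\bar w_{1-t'}-\bar w_{1-t}\big).$$
This extends to $t=0$ because $A<\infty$.

The line $X_t+(t'-t)u_t(X_t)$ is an integral curve of the Lipschitz field $u_{t'}$. By Grönwall's inequality, its distance from $X_{t+s}$ is at most $C$ times the sum of $\int_t^{t+s}|v_\tau-u_\tau|(X_\tau)\,d\tau$ and the supremum of the noise term. These two quantities have second moments at most $sG$ and $Cs\varepsilon$. ∎

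Together, the lemmas show that a nearly optimal final state concentrates on a small set.

**Proposition 6.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. If $\varepsilon$ is small, (8) holds and $G\le\delta$, then some Borel set $B$ satisfies*
$$\rho_f(B)\le C_\alpha\frac{G+\varepsilon}{\delta},\qquad \rho_1(B)\ge1-\alpha-C_\alpha\frac{G+\varepsilon}{\delta}.$$

*Proof.* By (A3), $u_0\ne u_1$ almost everywhere. Choose $\theta>0$ and a bounded open set $O$ such that $|u_0-u_1|>2\theta$ on $O$ and $\rho_f(O)>1-\alpha/4$. By (8), $\rho_1(O)\ge1-\alpha/2$ for small $\varepsilon$.

By (6)–(8), $A$ is bounded. Lemma 4 therefore lets us take $s=\alpha\delta/C$ with $\|\rho_{1-s}-\rho_1\|_{TV}\le\alpha/2$. Define
$$B=\Big\{x\in O:\ \mathbb P_x\Big(\Big|\frac{X_s-x}{s}-u_1(x)\Big|\le\theta\Big)\ge\frac12\Big\}.$$

A particle at $x\in B$ misses the velocity $u_0(x)$ by more than $\theta$ with probability at least $\frac12$. Lemma 5 at $t=0$ gives $\rho_0(B)\le C_\alpha(G+\varepsilon)/\delta$. The ratio $\rho_f/\rho_0$ is bounded on $O$, so the first claim follows.

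On $O$ we have $|u_{1-s}-u_1|\le C_\alpha s\le\theta/2$. Hence a particle at $x\in O\setminus B$ misses $u_{1-s}(x)$ by more than $\theta/2$ with probability at least $\frac12$. The transition law at time $1-s$ is the same as at time $0$. So Lemma 5 at $t=1-s$ gives $\rho_{1-s}(O\setminus B)\le C_\alpha(G+\varepsilon)/\delta$. The choices of $O$ and $s$ yield the second claim. ∎

*Proof of Theorems 2(i) and 3(i).* By (6)–(8),
$$G\le\varepsilon\mathcal E+C\varepsilon\lambda^2. \tag{9}$$

For Theorem 2 we may suppose $\mathcal E\le\lambda$. Proposition 6 then gives $\rho_f(B)\le C_\alpha\delta\lambda^2$ and $\rho_1(B)\ge1-\alpha-o(1)$. By data processing,
$$\mathcal E\ge D(\rho_1\|\rho_f)\ge\rho_1(B)\log\frac1{\rho_f(B)}-\log2\ge(1-\alpha-o(1))\frac\lambda2 .$$
Since $\alpha$ is arbitrary, the bound follows.

For Theorem 3 take $\alpha=(1-\eta)/2$. Either $G>\delta$, or
$$\eta\ge\rho_1(B)-\rho_f(B)\ge1-\alpha-2C_\alpha(G+\varepsilon)/\delta .$$
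In both cases $G\ge\delta/C_\eta$, so (9) gives $\mathcal E\ge1/(C_\eta\delta)$ with a larger constant. ∎

## V. Potentials made of tracks

In this section and the next, $n\ge3$. Define the cost and the miss of a trajectory by
$$R=V(X_0)-V(X_1)-|X_1-X_0|^2,\qquad Y=|X_1-\Phi(X_0)|.$$
By (3) and (A1),
$$A+\varepsilon D(\rho_1\|\rho_f)\le\mathbb E\{V(X_0)-V(X_1)\}+C\varepsilon(1+\mathbb EY^2).$$
By (5) and (6), $W_2(\rho_0,\rho_1)^2\ge\mathbb E|X_1-X_0|^2-C\,\mathbb EY^2$. Hence
$$\varepsilon\mathcal E\le\mathbb ER+C\,\mathbb EY^2+C\varepsilon,\qquad W_2(\rho_1,\rho_f)^2\le\mathbb EY^2. \tag{10}$$
So it suffices to control individual trajectories.

### A. Tracks

Put $r=\varepsilon^{9n^2}$. A *track* is a tube of half-width $r$ with a few wide chambers. It lies in the ball of radius $C\lambda$ and is specified by four data.

- **Axis.** This is a polygon with boundedly many edges and turning angles at most $\pi/2$. Edge lengths, and distances between non-adjacent edges, are at least $1/C$. Each corner is rounded smoothly within distance $\delta$ of its vertex, with curvature at most $C/\delta$. Let $\gamma(s)$ be the arclength parametrization and $N(s)$ a parallel normal frame.
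- **Speed.** The function $c(s)$ is constant on the straight parts and interpolates smoothly and monotonically in the corners.
- **Profile.** The function $a(s)$ equals $r$ outside boundedly many disjoint intervals on the straight parts. Each interval consists of a *body*, where $a$ is a constant called the half-width, and two *necks* of length $\nu$. In the necks, $\log a$ interpolates by a fixed smooth monotone step, rescaled.
- **Section.** This is a set of labels $y\in[-1,1]^{n-1}$. The *fiber* with label $y$ is the curve $s\mapsto\gamma(s)+a(s)N(s)y$.

A *chamber* is the set swept by the fibers over one of the intervals. We use two kinds of tracks.

A *main track* has $\nu=\delta\lambda^{-2}$ and half-widths in $[\varepsilon^2,\omega]$, where $\omega=\varepsilon^{3/4}\lambda^{-4}$. Its section is a union of cubes from a grid of mesh at least $\varepsilon$. Its speeds lie in $[1/(C\lambda),C\lambda]$, with $c_{\max}\le Cc_{\min}$. Its axis starts at least $1/C$ before the first chamber. It continues past the last chamber for a travel time $\int ds/c\ge3/2$.

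A *plain track* is straight. It has one chamber, of half-width at most $\varepsilon^2\nu$, and a constant speed $c\in[0,C\lambda]$. It extends a distance $c+1$ on both sides of the chamber.

In both cases $x=\gamma(s)+N(s)z$ defines coordinates $(s,z)$ on the track, and $y=z/a(s)$.

**Lemma 7.** *On a track there are smooth functions $\xi$ and $m>0$ such that $\nabla\xi$ is tangent to the fibers, $\nabla\cdot(m\nabla\xi)=0$, and*
$$m=(1+o(1))\,a^{1-n},\qquad|\xi-s|\le\varepsilon/\lambda .$$
*Moreover, $|\nabla\xi|^2=1+O(\delta\lambda^{-2})$ in the necks of a main track, and $|\nabla\xi|^2=1+O(\varepsilon^3)$ elsewhere. Outside the necks, $\xi=s$.*

*Proof.* On a straight part, let $k=(\log a)'$ and let $\Psi_\tau$ be the flow of $\dot s=k(s)$. Put
$$\xi=\Psi_{|z|^2/2}(s),\qquad m=a(s)^{1-n}/\partial_s\xi .$$
Since $k(\Psi_\tau(s))=k(s)\,\partial_s\Psi_\tau(s)$, we have $\nabla\xi=\partial_s\xi\,(1,k(s)z)$. This vector is tangent to the fibers. The field $m\nabla\xi=a^{1-n}(1,kz)$ has zero divergence.

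In a neck of a chamber of half-width $\bar a$, we have $|k|\le C\lambda/\nu$ and $|k'|\le C\lambda/\nu^2$. Also $\partial_s\xi=\exp\int_0^{|z|^2/2}k'(\Psi_\tau(s))\,d\tau$. Therefore $|\xi-s|\le C\lambda\bar a^2/\nu$, while $\partial_s\xi$ and $|\nabla\xi|^2$ are both $1+O(\lambda^2\bar a^2/\nu^2)$. Substituting the parameters gives the estimates.

In a corner, take $\xi=s$ and $m=r^{1-n}J$, where $J=1-\gamma''\cdot Nz=1+O(r/\delta)$. Then $\nabla\xi=\gamma'/J$, and $m\nabla\xi=r^{1-n}\gamma'(s)$ has zero divergence. ∎

On a track define
$$V_0=-\int_0^\xi c(s')\,ds'-\varepsilon\log m,\qquad\text{so that } |V_0|\le C\lambda^2 .$$
If $V=V_0+U$, where $U$ depends only on $y$, then Lemma 7 gives the exact identity
$$L\xi=c(\xi)|\nabla\xi|^2. \tag{11}$$

### B. Assembling the potential

Tile space by cubes of side $\delta$, and write $\bar x$ for the center of a cube.

**Lemma 8.** *Let at most $\varepsilon^{-n}$ main tracks be given, with chambers of different tracks at least $\varepsilon^2$ apart. One can translate each by less than $\varepsilon^3$, add plain tracks, and choose $V\in C_c^\infty$, supported in a ball of radius $C\lambda$, so that the following hold.*

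1. *A plain track whose chamber lies in the cube at $\bar x$ has velocity $c\gamma'=u(\bar x)$.*
2. *There are disjoint compact subsets of the tracks, called cores, on which $V=V_0+U$, with $U\ge0$ depending only on $y$. Globally, $-C\lambda^2\le V\le C\lambda^2+U$ for an extension $U\ge 0$ with $\mathbb EU(X_0)\le\varepsilon^2$.*
3. *Except with probability $C\varepsilon^{3/2}$, the particle starts in a core and in a chamber of the same track. It then stays in that core until time $1$, or until it comes within $\delta$ of an end of the track.*

*Proof. Filling space.* Put $\ell=\varepsilon^{2n+2}$. In each cube with $|\bar x|\le\lambda$, lay a grid of boxes with length $\ell$ along $u(\bar x)$ and half-width $\varepsilon^4\ell$. If $u(\bar x)=0$, use any direction. Keep the boxes that lie in the cube and are at least $\ell$ away from all main chambers. Shrink each by the factor $1-\varepsilon^2$, and let it carry the chamber of a plain track with full section and $\nu=\varepsilon^2\ell$.

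The boundaries of the main chambers are covered by $C\varepsilon^{-2n+1}$ uniformly Lipschitz images of a unit $(n-1)$-cube. Their $C\ell$-neighborhood therefore has volume $O(\varepsilon^3)$. So the chambers cover the cubes considered, up to volume $C\varepsilon^2\lambda^n$. There are at most $\varepsilon^{-2n^2-6n}$ tracks, and chambers of different tracks are at least $g=\varepsilon^6\ell$ apart.

*Removing crossings.* Translate the tracks by independent vectors, uniform in the ball of radius $g/3$. The chambers stay disjoint and the volume bound persists. Delete every fiber that comes within $nr$ of the axis of another track. Outside its chambers, a fiber is within $nr$ of its own axis. Hence the surviving fibers are pairwise disjoint.

Fix a fiber, the translation of its track, and a second track. The differences between points of the fiber and points of the second axis form a Lipschitz image of a square of side $C\lambda$. The $nr$-neighborhood of this set has volume at most $C\lambda^2r^{n-2}$. Summing over tracks, the fiber is deleted with probability at most
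$$C\lambda^2r^{n-2}g^{-n}\varepsilon^{-2n^2-6n}\le\varepsilon^2,$$
since $n\ge3$ and $9n^2\ge4n^2+14n+3$. Fix translations for which the deleted part of the chambers has volume at most $C\varepsilon^2\lambda^n$.

The surviving labels form a relatively open subset of each section. Choose finitely many disjoint closed balls in its interior, losing only a further volume $\varepsilon^2$ in total. The fibers over one ball form a *pipe*. By (A1), the parts of the pipes inside their own chambers carry all but $\varepsilon^{3/2}$ of the mass of $\rho_0$.

*Walls.* In the pipe over the ball with center $y_0$ and radius $\varrho$, put
$$d=\varrho^2-|y-y_0|^2,\qquad U=\kappa d^{-1/2}.$$
Put $U=0$ outside the pipes. This function is integrable, so a small $\kappa>0$ gives $\mathbb EU(X_0)\le\varepsilon^2$.

For the potential $V_0+U$ we have
$$LU=-|\nabla U|^2-\nabla V_0\cdot\nabla U+\varepsilon\Delta U .$$
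Near the wall the first term is negative and of order $d^{-3}$, while the others are $O(d^{-5/2})$. So $LU\le K_0$ in all pipes, for some finite $K_0$ that may depend on $\varepsilon$.

Put $U_*=(1+K_0)/\varepsilon^2$. The core of a pipe is the set where $U\le U_*$ and $s$ is at least $\delta$ from the ends. In each pipe let $V=\zeta\,(V_0+U)$, where $\zeta\in[0,1]$ is a smooth cutoff, compactly supported in the interior and equal to $1$ near the core. Put $V=0$ elsewhere.

Apply Itô's formula to $U$ up to the exit time from the core. The probability of starting at or above the level $U_*$, or of reaching it by time $1$, is at most $(\varepsilon^2+K_0)/U_*\le\varepsilon^2$. ∎

### C. Motion along a track

Let $\tau$ be the exit time from the initial core, with $\tau=0$ if there is none. Put
$$M_t=\int_0^{t\wedge\tau}\nabla\xi(X_{t'})\cdot dw_{t'},\qquad Z=1+\sup_{t\le1}|M_t|.$$
Since $\langle M\rangle_1\le2$, we have $\mathbb P(Z>1+z\mid X_0)\le2e^{-z^2/4}$.

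Write $s_t,\xi_t$ for the coordinates of $X_t$. By (11), for $t\le\tau\wedge1$,
$$\xi_t=\bar\xi_t+\sqrt{2\varepsilon}\,M_t,\qquad\frac{d\bar\xi_t}{dt}=c(\xi_t)\,|\nabla\xi(X_t)|^2 .$$

On a main track, $\bar\xi$ increases at rate at least $c_{\min}/2$. It therefore spends time at most $C\delta Z/c_{\min}$ within distance $C\delta Z$ of a neck or a corner. At all other times its rate is exactly $c(\bar\xi_t)$. With the travel time $\Theta(s)=\int_0^s ds'/c(s')$, this gives
$$\Theta(s_t)-\Theta(s_0)=t+O(\delta Z/c_{\min}). \tag{12}$$
The constant does not depend on the lengths of the chambers.

On a track of either kind, as long as no corner has been met, the same time bound and Lemma 7 give
$$s_t-s_0=ct+\sqrt{2\varepsilon}\,M_t+O(\varepsilon Z/\lambda). \tag{13}$$
In particular, a particle that starts in a chamber and has $Z\le\lambda$ does not come near an end of its track.

Let $\Omega$ be the event that the particle starts as in Lemma 8, that $\tau>1$, and that $Z\le\lambda$. Then $\mathbb P(\Omega^c)\le C\varepsilon^{3/2}$. We always have $R\le C\lambda^2+U(X_0)$. Since the motion is free outside the support of $V$, we also have $Y^2\le C(\lambda^2+|X_0|^2+\sup_t|w_t|^2)$. By the Gaussian tails, $\Omega^c$ contributes $o(\varepsilon)$ to the bounds in (10). From now on we work on $\Omega$, where
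$$V(X_0)-V(X_1)\le\int_{\xi_0}^{\xi_1}c\,ds+\varepsilon(n-1)\log\frac{a(s_0)}{a(s_1)}+\varepsilon+U(X_0). \tag{14}$$

Call a chamber *direct* if it lies in a cube with center $\bar x$, has velocity $c\gamma'=u(\bar x)$, and its particles meet no corner on $\Omega$. Plain chambers are direct. For a particle from a direct chamber,
$$|X_1-X_0|^2\ge(s_1-s_0)^2\ge2c(s_1-s_0)-c^2 .$$
Together with (13) and (14), this gives
$$R\le-c\sqrt{2\varepsilon}\,M_1+\varepsilon(n-1)\log\frac{a(s_0)}{a(s_1)}+C\varepsilon Z+U(X_0),\qquad Y\le C\delta Z. \tag{15}$$
The martingale term has mean zero given $X_0$. By Cauchy–Schwarz, restricting it to $\Omega$ changes its mean by $O(\lambda\varepsilon^{5/4})$. The logarithm in (15) is always $O(\lambda)$. Consequently, if the plain chambers carry mass $\mu$, they contribute at most $C\mu\varepsilon\lambda+C\varepsilon$ to $\mathbb ER$ and $C\varepsilon$ to $\mathbb EY^2$.

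## VI. Attaining the bounds

### A. Proof of Theorem 2(ii)

*The tracks.* Consider the cubes with $|\bar x|\le\lambda$ and $|u(\bar x)|\ge1/\lambda$. They carry mass $1-o(1)$. In each, lay a grid of boxes with length $\delta/\lambda$ along $u(\bar x)$ and half-width $\omega$. Keep the boxes inside the cube and shrink them by the factor $1-1/\lambda$.

A box with center $p$ carries the first chamber, the *inlet*, of a main track. The axis runs through $p$ with velocity $u(\bar x)$. The second chamber, the *outlet*, is centered at $p+u(\bar x)$. It has half-length $\lambda^2\delta$ and half-width $b$, where
$$(b/\omega)^{n-1}=\delta\lambda^{-q},\qquad q=6n+14 .$$
At distance $2\lambda^2\delta$ past the center of the outlet, the axis turns and continues with velocity $u(\Phi(\bar x))$.

Since $u(\Phi(x))=\Phi(\Phi(x))-\Phi(x)$, and $\Phi$ is Lipschitz and strongly monotone, the two speeds are comparable and the turning angle is acute. There are fewer than $\varepsilon^{-n}$ tracks, and $b\ge\varepsilon^2$.

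*Separating the chambers.* Translate the tracks independently and uniformly in the ball of radius $\omega/(3\lambda)$. The inlets stay in their cubes and remain $\omega/\lambda$ apart.

Divide each section into cubes of mesh between $b/(2\omega)$ and $b/\omega$. Discard a cube if its central fiber, inside either chamber, comes within $3nb$ of the axis segment of another track's outlet. The remaining chambers of different tracks are then at least $b$ apart.

To bound the loss, fix one track, its translation, and a central fiber. The two chamber portions of the fiber are covered by $C\lambda^2\delta/b$ balls of radius $b$. By (A2), outlets near a given ball come from $O(\lambda^{2n})$ cubes. Each such cube supplies $O(\lambda)$ outlets whose untranslated axis segment passes within $\omega$ of the ball. Each of these comes within $Cb$ of the ball with probability at most $C(\lambda b/\omega)^{n-1}$.

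The probability of discarding the cube is therefore at most
$$C\lambda^{3n+2}\,\frac\delta\omega\Big(\frac b\omega\Big)^{n-2}\le C\lambda^{3n+2}\,\varepsilon^{-1/4}\lambda^4\,(\delta\lambda^{-q})^{1/2}=\frac C\lambda .$$
Here we used $(n-2)/(n-1)\ge\frac12$. Fix translations for which the remaining inlets carry mass $1-o(1)$, and apply Lemma 8.

*The cost.* By (13), inlets are direct, and their particles end in the body of the outlet. By (15), they contribute at most
$$\varepsilon\log(\lambda^q/\delta)+C\varepsilon=(\tfrac12+o(1))\,\varepsilon\lambda$$
to $\mathbb ER$, and $C\varepsilon$ to $\mathbb EY^2$. The plain chambers carry mass $o(1)$, so they contribute $o(\varepsilon\lambda)$ and $C\varepsilon$, respectively.

The outlets have total volume at most $C\lambda^{n+3-q}\delta$. A particle that starts in one satisfies $X_0=\Phi(\bar x)+O(\lambda^2\delta)$. By (12), it also satisfies $X_1-X_0=u(\Phi(\bar x))+O(\lambda^2\delta)$, and the integral in (14) equals $|u(\Phi(\bar x))|^2+O(\lambda^3\delta)$. Thus
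$$R\le C\lambda^3\delta+U(X_0),\qquad Y\le C\lambda^2\delta .$$
These particles contribute $o(\varepsilon)$ to both expectations.

By (10), we conclude that
$$\mathcal E\le(\tfrac12+o(1))\lambda,\qquad W_2(\rho_1,\rho_f)^2\le C\varepsilon. \tag{16}$$
In particular, (8) holds. ∎

### B. Proof of Theorem 3(ii)

Now each chamber serves as an inlet and an outlet at once. We arrange the chambers along orbits of $\Phi$, as in a Kakutani tower.

*Orbits.* Choose a finite union $E$ of closed cubes, independent of $\varepsilon$, with $u\ne0$ on $E$ and $\rho_0(E)>1-\eta/2$. Constants may now depend on $E$. For $t\in[0,1]$, strong monotonicity of $\Phi$ gives
$$\frac d{dt}\phi_0(x+tu(x))=u(x)\cdot\big[\Phi(x+tu(x))-\Phi(x)\big]+(1-t)|u(x)|^2\ge\frac{|u(x)|^2}C .$$
So an orbit spends boundedly many steps in $E$. The polygon through boundedly many orbit points around a point of $E$ has acute turning angles. Its non-adjacent edges are at least $1/C$ apart, because $\phi_0$ increases by at least $1/C$ along each edge.

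Let $E_j$ be the set of $x$ such that $\Phi^{-1}x\notin E$, the points $x,\dots,\Phi^{j-1}x$ lie in $E$, and $\Phi^jx\notin E$. The sets $\Phi^kE_j$ with $0\le k\le j$ are pairwise disjoint and have null boundaries. Those with $k<j$ partition $E$.

Fill each $E_j$, up to measure $o(1)$, with grid cubes of side $\sqrt\lambda\,\delta$. For such a cube $Q$ with center $x_Q$, put $Q_k=\Phi^kQ$ for $0\le k\le j$.

*The tracks.* Let $K$ be a large constant. In $Q_k$, place $N_Q$ grid boxes with length $K\delta|u(\Phi^kx_Q)|$ along $u(\Phi^kx_Q)$. Choose their half-width $a_k$ so that each has volume $(1-\lambda^{-1/4})|Q_k|/N_Q$. They fit, because $Q_k$ is a bi-Lipschitz image of $Q$ and the boundary layer has relative volume $O(K/\sqrt\lambda)$. Choose $N_Q$ so that $\max_ka_k\in[\omega/2,\omega]$. Then every $a_k$ is at least $\omega/C$. Shrink the boxes by the factor $1-1/\lambda$.

Group the boxes into $N_Q$ chains, each with one box in every $Q_k$. In a chain, let $p_k$ be the point on the axis of the $k$-th box at distance $2\delta$ behind it. Add the points $p_k=\Phi^kx_Q$ for $k=-1,j+1,j+2$. The polygon through the $p_k$ is the axis of a main track, with speed $c_k=|p_{k+1}-p_k|$ on the $k$-th edge.

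Rotate the $k$-th box about $p_k$ to align it with that edge, and let it carry a chamber with full section. The rotation moves its points by $O(K\sqrt\lambda\,\varepsilon)=o(\omega/\lambda)$, so the chambers stay separated. Apply Lemma 8.

*The cost.* Each edge takes travel time $1+O(\delta)$. By (12), a particle from chamber $k$ has $X_1-X_0=p_{k+1}-p_k+O(K\delta Z)$, and the integral in (14) is $c_k^2+O(K\delta Z)$. Hence
$$R\le CK\delta Z+U(X_0),\qquad Y\le C(\sqrt\lambda+KZ)\,\delta .$$
Including the plain chambers, $\mathbb ER\le C_K\delta$ and $\mathbb EY^2\le C_K\lambda\varepsilon$. By (10), the constraint (8) holds and $\mathcal E\le C_K/\delta$.

*Total variation.* In travel time, the body of chamber $k$ starts $O(\delta)$ after the $k$-th corner and lasts $K\delta(1+o(1))$. The density $\rho_0$ is nearly constant on it. By (12) and the tail bound for $Z$, all but a fraction $C/K+o(1)$ of the particles that start in the bodies with $k<j$ end in the next body. Here $C$ is independent of $K$.

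It remains to bound their final density. Extend $c$ as a constant beyond the end of the track, and put
$$f(\xi)=\frac1\varepsilon\int_\xi^\infty\exp\Big(-\frac1\varepsilon\int_0^{s}c\Big)ds,\qquad\pi=f(\xi)\,e^{-V/\varepsilon}.$$
By (11), $Lf(\xi)=0$ on each core. The semigroup killed at $\tau$ is symmetric with respect to $e^{-V/\varepsilon}dx$. By optional stopping, it therefore preserves the property of being bounded by a given multiple of $\pi$.

In the body of chamber $k$,
$$\pi=(1+o(1))\frac{e^{-U/\varepsilon}}{a_k^{n-1}c_k}=(1+o(1))\,\beta\,\frac{e^{-U/\varepsilon}}{|Q_k|},$$
where $\beta$ is independent of $k$, by the choice of $a_k$.

Discard the particles with $U(X_0)>\varepsilon^{3/2}$, whose mass is at most $\delta$. Those that remain in body $k$ have initial density at most $(1+o(1))\rho_0(Q_k)\pi/\beta$. At time $1$, their density in body $k+1$ is therefore at most
$$(1+o(1))\frac{\rho_0(Q_k)}{|Q_{k+1}|}=(1+o(1))\,\rho_f,$$
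because $\rho_f(Q_{k+1})=\rho_0(Q_k)$.

The bodies are disjoint, so $\int\min(\rho_1,\rho_f)\ge\rho_0(E)-C/K-o(1)$. For large $K$ this gives $\|\rho_1-\rho_f\|_{TV}\le\eta$. ∎

## VII. Relaxation

The constant $\frac12$ does not depend on the tolerance (8) or on our way of measuring the excess. To see this, we drop the terminal constraint, as in [4, Sec. VI]. The initial state need not be stationary. The least work over time-varying protocols is then
$$\mathbb W_{\min}=\inf_\rho\Big\{\mathbb F(\rho;\mathbf H_f)-\mathbb F(\rho_0;\mathbf H_0)+\frac1{t_f}W_2(\rho_0,\rho)^2\Big\}.$$

**Theorem 9.** *Fix $t_f$, a density $\rho_0$ as in (A1), a $\rho_0$-integrable $\mathbf H_0$, and a smooth $\mathbf H_f$ with $I/C\le\nabla^2\mathbf H_f\le CI$. If $n\ge3$, then as $T\to0$ the least work over time-invariant $\mathbf H$ is*
$$\mathbb W_{\min}+\big(\tfrac12+o(1)\big)\,k_BT\log(1/T).$$
*The lower bound holds for every $n$.*

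*Proof.* Define $\Phi^{-1}(y)=y+\frac{t_f}2\nabla\mathbf H_f(y)$, and let $\rho_f$ now be the image of $\rho_0$ under $\Phi$. Then (A1) and (A2) hold, and $\phi_1=-t_f\mathbf H_f/2$. Since $\nabla\mathbf H_f$ is injective, $u(\Phi(x))=u(x)$ only at the minimizer of $\mathbf H_f$. So (A3) holds too. The estimates of Sections IV–VI require only $\varepsilon\to0$, and hence apply.

Put $F_0=-2\int\phi_0\rho_0-t_f\mathbb F(\rho_0;\mathbf H_0)$. By (4), (6) and (7),
$$t_f\mathbb W=F_0+G-\varepsilon h(\rho_1),\qquad t_f\mathbb W_{\min}=F_0+\inf_\rho\{\Gamma(\rho)-\varepsilon h(\rho)\}.$$
By (A1) and (6), $-h(\rho)=D(\rho\|\rho_f)+O(1+\Gamma(\rho))$. Thus $t_f\mathbb W_{\min}=F_0+O(\varepsilon)$, and
$$t_f(\mathbb W-\mathbb W_{\min})=\varepsilon\mathcal E+(1+O(\varepsilon))\,\Gamma(\rho_1)+O(\varepsilon).$$
If the left side is at most $\varepsilon\lambda$, then $\Gamma(\rho_1)\le C\varepsilon\lambda$. So (8) holds, and Section IV gives $\mathcal E\ge(\frac12-o(1))\lambda$. The upper bound follows from (16). ∎

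## VIII. Examples

*Harmonic traps.* Let $\rho_0,\rho_f$ be centered Gaussians with covariances $\Sigma_0\ne\Sigma_f$. Among time-varying potentials, quadratic ones are optimal [4]. Among time-invariant potentials in dimension $n\ge3$, they are not optimal even to leading order.

For $V=\frac12x'Qx$, the final covariance is
$$e^{-Q}\Sigma_0e^{-Q}+2\varepsilon\int_0^1e^{-2tQ}dt .$$
Under (8) it tends to $\Sigma_f$. So $e^{-Q}$ stays bounded and tends to the positive definite solution $\Pi$ of $\Pi\Sigma_0\Pi=\Sigma_f$. By (3),
$$A\to\tfrac12\operatorname{tr}\big(\Sigma_0(\Pi^2-I)\log\Pi\big)>\operatorname{tr}\big(\Sigma_0(\Pi-I)^2\big)=W_2(\rho_0,\rho_f)^2 .$$
The excess work is therefore of order at least $1/t_f$. For $\Pi=0.01\,I$, the two sides differ by a factor of about $2.35$. Theorem 2 reduces the excess to a logarithm.

*Translations.* Let $\rho_f$ be the translate of a Gaussian $\rho_0$ by a vector $u$, and take $V=-u\cdot x$. The final state has the correct mean and covariance $\Sigma_0+2\varepsilon I$, and $A=|u|^2+O(\varepsilon^2)$. Hence $\mathcal E=O(\varepsilon)$. Assumption (A3) therefore cannot be dropped.

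## IX. Conclusion

Under (A1)–(A3), the Wasserstein bound is not the last word for time-invariant Hamiltonians. In dimension three and higher, the additional work is $\frac12k_BT\log(1/t_f)$ to leading order for coarse arrival, and of order $t_f^{-1/2}$ for arrival in total variation.

Our potentials have features much finer than the diffusion length. They show that the lower bounds cannot be improved, and are not proposed as practical designs. We have not constructed potentials that reach the target exactly with excess $O(t_f^{-1/2})$. We also give no matching constructions in dimensions one and two.
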